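# Sharp Autocorrelation Bounds for Neural Networks Trained on Arbitrary Discrete Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimizing over the inputs of a trained neural network by local search raises the question of how smooth the learned landscape is. For infinite-width multilayer perceptrons on the $k$-subsets of $[n]$, Anonymous (2026) proved that the expected autocorrelation is $1-O(1/n)$. That theorem requires uniformly sampled training inputs, a polynomial sample size, $k/n$ bounded away from zero and one, and a twice differentiable activation. We remove all four restrictions for a class of activations that includes ReLU, GELU and tanh. Let $s=\min(k,n-k)$. The largest gap between the autocorrelation and one, over all $N$ training inputs and all labels, has expected order $\min\{1,\log N/s\}$, even if the data depend on the initialization. Its expectation is asymptotic to $n\log_2N/(k(n-k))$ when $N\to\infty$ and $\log N=o(s)$. For uniformly sampled inputs we find the order of the gap at every sample size and show that no other choice of inputs has a smaller order.

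## 1 Introduction

A trained neural network often serves as the objective of a discrete optimization problem. For example, Patel et al. (2022) select facilities using a learned service cost, and Weissteiner & Seuken (2020) optimize learned bidder valuations to decide which bundles to query next. In the second example the network helps choose its own training inputs, so these are neither uniformly distributed nor independent of the model.

Local search is a natural method for such problems, and autocorrelation (Weinberger, 1990) is a standard measure of the smoothness of the landscape it explores. The work closest to ours is Anonymous (2026), which studies this measure in the neural tangent kernel (NTK) regime. Its Theorem 1 gives expected autocorrelation at least $1-C/n$, with $C$ independent of the labels, for polynomially many uniformly sampled inputs and $k/n\in[\alpha,1-\alpha]$.

There is also a broader literature on low-degree bias. Yang & Salman (2019) compute the spectra of neural kernels on the Boolean cube. Mei et al. (2022) analyze kernel regression with polynomially many independent samples, and Demyanenko et al. (2024) compute the Boolean mean dimension of random-feature models. By contrast, Abbe et al. (2023) allow a nonrandom training domain, and establish a minimum-degree bias when the problem involves a fixed number of coordinates. These results do not bound the smoothness of a network trained on an arbitrary set of $N$ points. We give such a bound and show that it is sharp.

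### 1.1 Contributions

**Smoothness for Every Training Set.** We study the largest gap $1-\rho$ that training can produce, where $\rho$ is the autocorrelation. The maximum over labels and training times is taken inside the expectation over initialization. The first two results assume a tail condition on the activation, called regularity, which we verify for the standard activations.

*(i) Arbitrary inputs.* Maximizing also over all sets of $N$ inputs gives a gap of order $\min\{1,\log N/s\}$, and we identify its leading constant (Theorem 1).

*(ii) Uniformly sampled inputs.* The gap has order $r_N/s$, where $r_N$ is the least $r\ge1$ with $\binom nr\ge N$ (Theorem 2). As $s\to\infty$, it vanishes exactly when $N=\binom nk^{o(1)}$.

**The Role of the Activation.** For polynomial $N$ and $k/n\in[\alpha,1-\alpha]$, both results hold for every nonaffine Lipschitz activation (Theorem 3). This contains the theorem of Anonymous (2026). For larger $N$, both can fail without regularity (Proposition 1).

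## 2 Preliminaries

We use the model of Anonymous (2026), with a wider class of activations. Unless stated otherwise, $c,C>0$ depend only on the activation $\sigma$, the depth $L$ and the bias scale $\beta$, and may change from line to line. A subscript $\ge p$ denotes a sum over indices at least $p$.

### 2.1 Feasible Set and Neighborhood Structure

Let $\mathcal X=\{x\in\{0,1\}^n:\sum_ix_i=k\}$, where $1\le k<n$. Two points are neighbors if they differ by one exchange. The resulting graph has degree $D=k(n-k)$ and distance $d(x,y)=k-x^\top y$. Taking complements if necessary, which preserves distances, we identify $\mathcal X$ with the $s$-subsets of $[n]$, where $s=\min(k,n-k)$.

The inner product, the norm $\|\cdot\|$ and the variance of functions on $\mathcal X$ refer to the uniform probability measure. For $a\in\mathbb R^{\mathcal X}$, put $\|a\|_1=\sum_x|a(x)|$ and $\bar a=|\mathcal X|a$. We call $a$ *$N$-sparse* if it has at most $N$ nonzero entries. Throughout, $N\le|\mathcal X|$.

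### 2.2 Neural-Network Model and Infinite-Width Limit

Fix $L\ge2$, $\beta>0$ and a nonaffine Lipschitz function $\sigma$. Set $\Sigma^{(1)}(x,y)=\Theta^{(1)}(x,y)=x^\top y/n+\beta^2$ and

$$\Sigma^{(\ell+1)}(x,y)=\mathbb E[\sigma(U_x)\sigma(U_y)]+\beta^2,\qquad \Theta^{(\ell+1)}(x,y)=\Sigma^{(\ell+1)}(x,y)+\mathbb E[\sigma'(U_x)\sigma'(U_y)]\,\Theta^{(\ell)}(x,y),$$

where $U\sim\mathcal N(0,\Sigma^{(\ell)})$ and $\sigma'$ is defined almost everywhere. We regard $\Sigma=\Sigma^{(L)}$ and $\Theta=\Theta^{(L)}$ as matrices indexed by $\mathcal X$. Both are positive definite, by Lemma 1 and formula (7) below.

The infinite-width model (Jacot et al., 2018; Lee et al., 2020) starts from $f_0\sim\mathcal N(0,\Sigma)$. Gradient flow on a set $T$ of $N$ inputs with labels $\mathbf y$ gives

$$f_t=f_0+\Theta_{\cdot T}\,\Theta_{TT}^{-1}\big(I-e^{-t\Theta_{TT}/N}\big)(\mathbf y-f_0|_T).$$

Thus $f_t=f_0+\Theta a$ with $a$ supported on $T$. As the labels vary, $f_\infty$ ranges over all functions of this form.

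Let $\eta_p(q)=(\mathbb E[\sigma(\sqrt qZ)h_p(Z)])^2$, where $Z$ is standard Gaussian and $h_p$ is the orthonormal Hermite polynomial of degree $p$. We call $\sigma$ **regular** if, for each compact set of values $q>0$, there is a constant $B$ such that

$$\sum_{i\ge p}i\,\eta_i(q)\le Bp\sum_{i\ge p}\eta_i(q)\qquad(p\ge1).\tag{1}$$

Appendix A.2 verifies this for ReLU, leaky ReLU, GELU, SiLU, softplus, tanh, erf and the logistic function.

### 2.3 Autocorrelation and Landscape Smoothness

Let $\rho(f)$ be the correlation between the values of $f$ at a uniform point and at a uniform neighbor of that point. We set $\rho(f)=1$ for constant $f$. Define

$$\Gamma(T)=\sup_{\operatorname{supp}a\subseteq T}\big(1-\rho(f_0+\Theta a)\big),\qquad \Gamma_N=\max_{|T|\le N}\Gamma(T).$$

Any procedure that trains on at most $N$ inputs has $\rho(f_t)\ge1-\Gamma_N$ at all times. This remains true when inputs and labels are added in response to the current network.

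## 3 Smooth Input Landscapes for Arbitrary Training Sets

Section 3.1 reduces autocorrelation to a mean spectral level. Section 3.2 estimates the kernel eigenvalues uniformly in that level, and Section 3.3 states the results.

### 3.1 A Spectral Characterization of Autocorrelation

We recall some facts about the Johnson graph (Delsarte, 1973). Its random-walk matrix $P$ has eigenspaces $\mathcal E_0,\dots,\mathcal E_s$, with eigenvalues $\lambda_r=1-r(n-r+1)/D$ and dimensions $d_r=\binom nr-\binom n{r-1}$. For $r\ge1$ we have $d_r\ge\binom nr/n$. The indicators $\mathbf 1\{x\supseteq S\}$ with $|S|\le r$ span $\mathcal E_0\oplus\dots\oplus\mathcal E_r$. The projection $\Pi_r$ onto $\mathcal E_r$ has constant diagonal $d_r/|\mathcal X|$.

Define the mean level $\Lambda(f)=\sum_rr\|\Pi_rf\|^2/\operatorname{Var}f$, with $\Lambda(f)=0$ for constant $f$. Since $\rho(f)$ is the average of $\lambda_1,\dots,\lambda_s$ with weights $\|\Pi_rf\|^2$,

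$$\frac{\Lambda(f)}s\le1-\rho(f)\le\frac nD\Lambda(f)\le\frac{2\Lambda(f)}s.\tag{2}$$

### 3.2 Spectrum of the Neural Tangent Kernel

A kernel $K(x,y)=\phi(d(x,y))$ satisfies $\Pi_rKa=\mu_r(K)\Pi_r\bar a$, where

$$\mu_r(K)=v_r\nu_r(K),\qquad v_r=\frac1{|\mathcal X|}\binom{n-2r}{s-r},\qquad \nu_r(K)=\mathbb E\big[(-\Delta)^r\phi(H_r)\big].\tag{3}$$

Here $\Delta\phi(i)=\phi(i+1)-\phi(i)$ and $\mathbb P(H_r=i)\propto\binom{s-r}i\binom{n-s-r}i$. This is Delsarte's eigenvalue formula, in the form used by Anonymous (2026, Appendix B.5).

Put $M=k+n\beta^2$ and $K_p(x,y)=(1-d(x,y)/M)^p$. By (3), $\mu_r(K_p)=0$ for $r>p$. Power-series expansions of neural kernels are known (Daniely et al., 2016; Murray et al., 2023). We need the following estimates for their coefficients.

**Lemma 1.** *We have $\Sigma=\sum_{p\ge0}\kappa_pK_p$ and $\Theta=\sum_{p\ge0}\vartheta_pK_p$ with $0\le\kappa_p\le\vartheta_p$ and $\sum_pp\kappa_p\le C$. For $p\ge1$,*

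$$\kappa_p\ge c\,\eta_p(M/n),\qquad \vartheta_{\ge p}\le C\sum_{i\ge p}i\kappa_i.$$

*If $\sigma$ is regular, then also $\sum_{i\ge p}i\kappa_i\le Cp\,\kappa_{\ge p}$.*

Write $\Theta_{\ge R}=\sum_{p\ge R}\vartheta_pK_p$, and define $\Sigma_{\ge R}$ in the same way. Note that $\Pi_{\ge R}\Theta=\Pi_{\ge R}\Theta_{\ge R}$.

**Lemma 2.** *(i) For $r<s$,*

$$\big(1-e^{-(p-r)/M}\big)\nu_r(K_p)\le\nu_{r+1}(K_p)\le\big(e^{p/(\beta^2n)}-1\big)\nu_r(K_p).$$

*In the next two parts, let $1\le R\le s/2$ and $r\le R$.*

*(ii) There is $z=z(\beta)\in(0,1)$ such that $\mu_r(K_p)\ge z^p(sR/n^2)^r$ for all $p\ge R$.*

*(iii) If $\sigma$ is regular, then $\mu_r(\Theta_{\ge R})\ge\mu_r(\Sigma_{\ge R})\ge e^{-CR}(R/n)^{2r}\vartheta_{\ge R}$.*

The proofs are in Appendices A.1 and B.2.

### 3.3 High Autocorrelation and Spectral Bias of the Trained Network Output

The central step is deterministic. A combination of $N$ kernel sections has very little of its variance far above level $\log_2N$, wherever the sections are centered and however their coefficients cancel.

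**Lemma 3.** *Let $\sigma$ be regular and $m=\lfloor\log_2N\rfloor+1$. There is $c>0$ such that, for $m\le R\le cs$, every $N$-sparse $a$ satisfies*

$$\|\Pi_{\ge R}\Theta a\|^2\le e^{10R}(R/n)^{(R-m)/2}\operatorname{Var}(\Theta_{\ge R}a).$$

The next lemma adds the initialization, uniformly over the coefficients.

**Lemma 4.** *Let $\sigma$ be regular. There are $c,C>0$ with the following property. Suppose that $1\le j\le R\le cs$ and $(n/j)^j\ge n^4N^2$. Let $\mathcal A$ be the set of $N$-sparse $a$ with*

$$\|\Pi_{\ge R}\Theta a\|^2\le(j/n)^{4j}\operatorname{Var}(\Theta_{\ge R}a).\tag{4}$$

*Then $\mathbb E\sup_{a\in\mathcal A}\Lambda(f_0+\Theta a)\le R+Cj$.*

These lemmas, proved in Appendices B.3 and B.4, give our main result.

**Theorem 1.** *Let $\sigma$ be regular. For all $1\le k<n$ and $N\ge2$,*

$$\min\Big\{1,\frac{\lfloor\log_2N\rfloor}s\Big\}\le\mathbb E\,\Gamma_N\le\frac{C\log N}s.$$

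*Moreover, for every $\varepsilon>0$ there is $C_\varepsilon=C_\varepsilon(\sigma,L,\beta)$ such that $s\ge C_\varepsilon\log N$ implies*

$$\Big|\frac{k(n-k)}n\,\mathbb E\,\Gamma_N-\log_2N\Big|\le\varepsilon\log_2N+C.$$

The leading term does not depend on the activation or the depth. The lower bound comes from parity labels on a subcube and holds for every $f_0$. It shows that the earlier $O(1/n)$ bound is false for general inputs. The proof is in Appendix B.5.

For uniformly sampled inputs, the relevant level drops to $r_N=\min\{r\ge1:\binom nr\ge N\}$.

**Theorem 2.** *Let $\sigma$ be regular, $1\le k<n$ and $N\ge1$. Every $T$ of size $N$ has $\Gamma(T)\ge r_N/s$. If $T$ is a uniformly random $N$-subset of $\mathcal X$, then*

$$\mathbb E\,\Gamma(T)\le\frac{C\,r_N}s.$$

The proof is in Appendix B.6. As $s\to\infty$, Theorem 1 shows that the expected gap for arbitrary inputs vanishes exactly when $\log N=o(s)$. For uniform inputs, the condition $r_N=o(s)$ is equivalent to $\log N=o(\log|\mathcal X|)$, because $(n/s)^{r_N-1}\le N\le(en/r_N)^{r_N}$ and $\log|\mathcal X|\asymp s\log(n/s)$.

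In the range of parameters considered by Anonymous (2026), regularity is unnecessary and the error term is sharper.

**Theorem 3.** *Let $\sigma$ be any nonaffine Lipschitz function. Suppose that $k/n\in[\alpha,1-\alpha]$ and $1\le N\le n^A$, where $\alpha,A>0$. Let $T$ be a uniformly random $N$-subset. Then, with $C$ depending also on $\alpha$ and $A$,*

$$\Big|\frac{k(n-k)}n\,\mathbb E\,\Gamma_N-\log_2N\Big|\le C,\qquad \mathbb E\,\Gamma(T)\le\frac Cn.$$

For larger samples, smoothness of the activation cannot replace regularity.

**Proposition 1.** *Let $L=2$ and $k=n/2$. There is a nonaffine activation with bounded derivatives of all orders such that, along a sequence $n\to\infty$ with $\log N=O(\sqrt n\log n)$, uniformly random $N$-subsets satisfy $\mathbb E\,\Gamma(T)\ge c$.*

The last two results are proved in Appendices B.7 and B.8.

## 4 Conclusion

In the NTK regime, the number of training inputs alone limits how rough the learned landscape can be. For regular activations, the largest attainable mean level is about $\log_2N$ for arbitrary inputs and of order $r_N$ for uniform ones.

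Several questions remain. Our lower bounds use labels of large magnitude, so better bounds may hold for bounded labels. We have not treated finite width. It also remains to find conditions under which high autocorrelation yields a guarantee for local search.

## A Details of the Infinite-Width Kernels

### A.1 Proof of Lemma 1

**The expansions.** Let $\Phi_q(u)=\sum_p\eta_p(q)u^p$. For a centered Gaussian pair $(U,V)$ with variances $q$ and correlation $u$, Mehler's formula gives $\mathbb E[\sigma(U)\sigma(V)]=\Phi_q(u)$ and $\mathbb E[\sigma'(U)\sigma'(V)]=\Phi_q'(u)/q$. Hence $\Sigma^{(\ell)}=S_\ell(1-d/M)$, where

$$S_1(u)=\frac Mnu,\qquad S_{\ell+1}=\beta^2+\Phi_{q_\ell}(S_\ell/q_\ell),\qquad q_\ell=S_\ell(1)\in[\beta^2,C].$$

Put $\dot S_\ell=\Phi'_{q_\ell}(S_\ell/q_\ell)/q_\ell$ and $Q_\ell=\prod_{i=\ell}^{L-1}\dot S_i$. All these series have nonnegative coefficients. The kernel recursion and the chain rule give

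$$\sum_p\kappa_pu^p=S_L,\qquad\sum_p\vartheta_pu^p=\sum_{\ell=1}^LS_\ell Q_\ell,\qquad S_\ell'Q_\ell=S_L'.$$

The term $\ell=L$ shows that $\kappa_p\le\vartheta_p$. Since $\dot S_\ell(1)=\mathbb E\,\sigma'(\sqrt{q_\ell}Z)^2\in[c,C]$, we have $S'_\ell(1)\in[c,C]$ for every $\ell$. In particular, $\sum_pp\kappa_p\le C$.

Coefficientwise, $S_\ell\le S_\ell(0)+uS_\ell'$, so $S_\ell Q_\ell\le CQ_\ell+uS_L'$. Each tail sum of the coefficients of $uS_L'=(uS_\ell')Q_\ell$ is at least $S_\ell'(1)$ times the corresponding tail sum for $Q_\ell$. These two facts prove the bound on $\vartheta_{\ge p}$.

For $\ell\ge2$, we have $\dot S_\ell(0)\ge\Phi'_{q_\ell}(\beta^2/q_\ell)/q_\ell\ge c$, by positivity and compactness of the range of $q_\ell$. Thus $S_L'\ge cS_2'$ coefficientwise, which gives $\kappa_p\ge c\,\eta_p(M/n)$. As $\sigma$ is not a polynomial, infinitely many $\kappa_p$ are positive.

**Regularity passes through the layers.** We use the branching-process interpretation of Liang & Tran-Bach (2020). Say that a nonnegative integer variable $X$ *has constant $B$* if $\mathbb E[X\mathbf 1_{X\ge p}]\le Bp\,\mathbb P(X\ge p)$ for all $p\ge1$.

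The series $S_{\ell+1}/q_{\ell+1}$ is the generating function of $X'=X_1+\dots+X_Y$. Here all variables are independent, the $X_i$ have generating function $S_\ell/q_\ell$, and $Y$ has generating function $(\beta^2+\Phi_{q_\ell})/q_{\ell+1}$. By (1), $Y$ has constant $B$. Suppose that $X_1$ has constant $B'$, which holds with $B'=1$ for $\ell=1$.

Let $I$ be the first index with $X_1+\dots+X_I\ge p$. Then $\{X'\ge p\}=\{Y\ge I\}$, and on this event

$$X'\le p+X_I+\sum_{I<i\le Y}X_i.$$

Condition on this event, on $I$ and on $X_1,\dots,X_{I-1}$. Then $X_I$ is a copy of $X_1$ conditioned to reach a threshold in $[1,p]$, so its mean is at most $B'p$. The last sum has mean at most $BI\,\mathbb EX_1$. Since $\mathbb P(Y\ge i)$ is nonincreasing in $i$,

$$\mathbb E[I\mid Y\ge I]\le\mathbb EI\le p/\mathbb P(X_1\ge1).$$

Finally, $\mathbb EX_1\le B'\,\mathbb P(X_1\ge1)$. Thus $X'$ has constant $1+B'+BB'$, and induction completes the proof. □

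### A.2 The Standard Activations Are Regular

Constants in this subsection are uniform for $q$ in a compact subset of $(0,\infty)$. For ReLU, $\eta_p(q)=q((p-3)!!)^2/(2\pi p!)\asymp p^{-5/2}$ for even $p\ge2$, and $\eta_p(q)=0$ for odd $p\ge3$. This gives (1). Leaky ReLU has the same coefficients for $p\ge2$, up to a constant factor.

Each remaining activation satisfies $\sigma^{(b)}(x)=\int_0^\infty\cos(\omega x)\psi(\omega)\,d\omega$, with $\psi$ a positive multiple of the function below.

| Activation | $b$ | $\psi(\omega)$ |
|---|---|---|
| logistic | 1 | $\omega/\sinh(\pi\omega)$ |
| tanh | 1 | $\omega/\sinh(\pi\omega/2)$ |
| erf | 1 | $e^{-\omega^2/4}$ |
| softplus | 2 | $\omega/\sinh(\pi\omega)$ |
| SiLU | 2 | $\omega^2\cosh(\pi\omega)/\sinh^2(\pi\omega)$ |
| GELU | 2 | $(1+\omega^2)e^{-\omega^2/2}$ |

In each case $ce^{-C\omega^{2\gamma}}\le\psi(\omega)\le Ce^{-c\omega^{2\gamma}}$ for some $\gamma\in\{1/2,1\}$. Gaussian integration by parts gives $\eta_p(q)=q^p(\mathbb E\,\sigma^{(p)}(\sqrt qZ))^2/p!$. For $p\ge b$, this vanishes if $p-b$ is odd, and otherwise equals

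$$\frac{q^p}{p!}\Big(\int_0^\infty\omega^{p-b}e^{-q\omega^2/2}\psi(\omega)\,d\omega\Big)^2\asymp p^{-b-1/2}\big(\mathbb E\,\psi(\chi_{p-b+1}/\sqrt q)\big)^2.$$

Here $\chi_d^2$ is a chi-squared variable with $d$ degrees of freedom. It satisfies (Laurent & Massart, 2000)

$$\mathbb P(\chi_d^2\le d/2)\le e^{-d/16}.\tag{5}$$

Jensen's inequality and (5) give $e^{-Cp^\gamma}\le\eta_p(q)\le Ce^{-cp^\gamma}$ for even $p-b$. For a large constant $B$, it follows that $\sum_{i\ge Bp}i\eta_i(q)\le\eta_{\ge p}(q)$ for all $p\ge1$. This gives (1) with constant $B+1$. □

## B Omitted Proofs from Section 3

### B.1 An Auxiliary Lemma

For a real function $a$ on the subsets of $[n]$, define $\hat a(S)=\sum_{x\supseteq S}a(x)$ and

$$F_a(t)=\sum_St^{|S|}\hat a(S)^2=\sum_{x,y}a(x)a(y)(1+t)^{|x\cap y|}.$$

**Lemma 5.** *Suppose that $a$ is supported on fewer than $2^{m+1}$ sets, each of size at most $s$. Then*

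*(i) $F_a(\tau)\le(4\tau/t)^me^{6s\tau}F_a(t)$ for $0<t\le\tau$;*

*(ii) $\|a\|_1\le\big(\sum_{i\le m}4^i\binom ni\big)\max_{|S|\le m}|\hat a(S)|$.*

Halving the support one coordinate at a time is an idea used in population recovery, where estimates like (ii) are well known (Wigderson & Yehudayoff, 2012; Lovett & Zhang, 2015; De et al., 2016). Part (i) compares two smoothings of $a$ with each other. This comparison is what yields the sharp constant in Theorem 1.

*Proof.* We induct on $n$, for fixed $s$ and all $m\ge0$, proving (i) with $E_n=(1+3\tau)^{\min(n,2s)}$ in place of $e^{6s\tau}$. The case $n=0$ is immediate.

Choose a coordinate $i$. For $x\subseteq[n]\setminus\{i\}$, put $a_0(x)=a(x)$, $a_1(x)=a(x\cup\{i\})$ and $u=a_0+a_1$. For $S\not\ni i$, we have $\hat a(S)=\hat u(S)$ and $\hat a(S\cup\{i\})=\hat a_1(S)$. Therefore

$$F_a(t)=F_u(t)+tF_{a_1}(t).$$

The induction hypothesis applies to $u$ with parameter $m$. One of $a_0,a_1$, which we call $a_*$, has fewer than $2^m$ nonzero entries. The hypothesis applies to it with parameter $m-1$, unless $m=0$, in which case $a_*=0$.

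*Part (i).* Put $\theta=4\tau/t$. If $a_*=a_1$, then

$$F_a(\tau)\le E_{n-1}\theta^m\big(F_u(t)+(\tau/\theta)F_{a_1}(t)\big)\le E_{n-1}\theta^mF_a(t).$$

When $n>2s$, some coordinate belongs to at most half of the sets in the support, so we can arrange this case.

It remains to treat $n\le2s$ and $a_*=a_0$. Since $F$ is a nonnegative quadratic form in $a$, we have $F_{a_1}\le2F_u+2F_{a_0}$ and $F_{a_0}\le2F_u+2F_{a_1}$. Hence

$$\begin{aligned}F_a(\tau)&\le(1+2\tau)F_u(\tau)+2\tau F_{a_0}(\tau)\\&\le E_{n-1}\theta^m\big((1+2\tau)F_u(t)+\tfrac t2F_{a_0}(t)\big)\\&\le E_{n-1}\theta^m\big((1+2\tau+t)F_u(t)+tF_{a_1}(t)\big)\le E_n\theta^mF_a(t).\end{aligned}$$

*Part (ii).* We have $\|a\|_1\le\|u\|_1+2\|a_*\|_1$ and $|\hat a_*(S)|\le|\hat a(S)|+|\hat a(S\cup\{i\})|$. The induction hypothesis and Pascal's identity give the claim. □

### B.2 Proof of Lemma 2

We first record, for $r<s$,

$$\frac{v_{r+1}}{v_r}=\frac{(s-r)(n-s-r)}{(n-2r)(n-2r-1)}\le\frac sn,\qquad\frac{d_{r+1}}{d_r}=\frac{(n-r+1)(n-2r-1)}{(r+1)(n-2r+1)}\le\frac n{r+1}.\tag{6}$$

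If $r+1\le s/2$, these ratios are at least $s/(4n)$ and $n/(2r+2)$, respectively.

**Part (i).** All terms vanish for $r>p$, so let $r\le p$. For $\phi(i)=(1-i/M)^p$ and $0\le i\le s-r$,

$$g_r(i):=(-\Delta)^r\phi(i)=\frac{p!}{(p-r)!\,M^r}\int_{[0,1]^r}\Big(1-\frac{i+u_1+\dots+u_r}M\Big)^{p-r}du.\tag{7}$$

This function is positive and nonincreasing. Since $M-s\ge\beta^2n$, the ratio $(M-w)/(M-w-1)$ lies between $e^{1/M}$ and $e^{1/(\beta^2n)}$ for $0\le w\le s-1$. Using $g_{r+1}(i)=g_r(i)-g_r(i+1)$, we obtain

$$\big(1-e^{-(p-r)/M}\big)g_r(i)\le g_{r+1}(i)\le\big(e^{p/(\beta^2n)}-1\big)g_r(i+1).$$

Relative to the law of $H_r$, the law of $H_{r+1}$ has density proportional to the decreasing function $(s-r-i)(n-s-r-i)$. The law of $H_{r+1}+1$ has density proportional to the increasing function $i^2$. Consequently,

$$\mathbb Eg_r(H_{r+1}+1)\le\mathbb Eg_r(H_r)\le\mathbb Eg_r(H_{r+1}).$$

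Averaging the preceding bounds at $i=H_{r+1}$ proves (i).

**Part (ii).** We have $v_r\ge(s/4n)^r$, $p!/(p-r)!\ge(R/e)^r$ and $1-s/M\ge\beta^2/(1+\beta^2)$. As $r\le p$ and $M\le(1+\beta^2)n$, formula (7) proves (ii) with $z=\beta^2/(4e(1+\beta^2)^2)$.

**Part (iii).** By Lemma 1 and Markov's inequality,

$$\sum_{R\le p\le CR}\kappa_p\ge\tfrac12\kappa_{\ge R}\ge c\,\vartheta_{\ge R}/R.$$

Multiply (ii) by $\kappa_p$, sum over these $p$, and use $s\ge R$. □

### B.3 Proof of Lemma 3

We first prove the inequality with $\|\Theta_{\ge R}a\|^2$ in place of the variance, for every $a\ne0$ with fewer than $2^{m+1}$ nonzero entries. Put

$$\xi=\log(n/R),\qquad\tau=R/s,\qquad t=\tau e^{-\xi/2},\qquad p_0=40MR\xi/s.$$

By choosing $c$ small, we may assume that $\tau$ is small and $\xi$ is large. Split $\Theta_{\ge R}=\Theta'+\Theta''$, where $\Theta'$ contains the terms with $R\le p\le p_0$.

**The large powers are negligible.** For $|S|\le m$, we have $|\hat a(S)|=|\langle\bar a,\mathbf 1\{x\supseteq S\}\rangle|\le\|\sum_{r\le m}\Pi_r\bar a\|$. Lemma 5(ii) therefore gives

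$$\|\Theta_{\ge R}a\|\ge(4en/R)^{-R}\,\|a\|_1\min_{r\le R}\mu_r(\Theta_{\ge R}).\tag{8}$$

By Lemma 2(iii), this is at least $e^{-4R\xi}\vartheta_{\ge R}\|a\|_1$.

For fixed $x$ and uniform $y$, a union bound and $n/s\ge2$ give

$$\mathbb P\big(d(x,y)\le s/8\big)\le\binom s{\lfloor s/8\rfloor}(s/n)^{7s/8}\le32^{s/8}(s/n)^{7s/8}\le(s/n)^{s/4}.$$

Since $0\le\Theta''(x,y)\le\vartheta_{\ge R}e^{-p_0d(x,y)/M}$, the triangle inequality yields

$$\|\Theta''a\|^2\le\vartheta_{\ge R}^2\|a\|_1^2\big(e^{-p_0s/(4M)}+(s/n)^{s/4}\big).\tag{9}$$

The first term in parentheses equals $e^{-10R\xi}$. The second is no larger, because $R\xi=s\tau(\log(n/s)+\log(1/\tau))\le s\log(n/s)/40$ for small $\tau$. Thus

$$\|\Theta''a\|^2\le2e^{-2R\xi}\|\Theta_{\ge R}a\|^2.\tag{10}$$

**The remaining powers damp each level.** As $p_0/(\beta^2n)\le C\tau\xi$,

$$\frac sn\big(e^{p_0/(\beta^2n)}-1\big)^2\le C\tau\xi^2e^{-\xi+2C\tau\xi}\le t.\tag{11}$$

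Set $A_r=v_r\|\Pi_r\bar a\|^2$ and $\omega_r=v_r\nu_r(\Theta')^2$, so that $\|\Pi_r\Theta'a\|^2=\omega_rA_r$. Lemma 2(i), (6) and (11) show that $\omega_r/t^r$ is nonincreasing. Reweighting by a nonincreasing function cannot increase the relative mass of an upper tail. With $G(u)=\sum_rA_ru^r$, we get

$$\frac{\|\Pi_{\ge R}\Theta'a\|^2}{\|\Theta'a\|^2}\le\frac{\sum_{r\ge R}A_rt^r}{G(t)}\le\Big(\frac t\tau\Big)^R\frac{G(\tau)}{G(t)}.\tag{12}$$

To compare $G$ with $F_a$, apply (3) to the kernel $(1+u)^{s-d(x,y)}$. This gives $F_a(u)=\sum_rA_ru^r\,\mathbb E(1+u)^{s-r-H_r}$, and hence $G(u)\le F_a(u)\le e^{su}G(u)$ for $u>0$. Lemma 5(i) now yields $G(\tau)\le(4\tau/t)^me^{7R}G(t)$. The ratio in (12) is therefore at most $e^{9R-(R-m)\xi/2}$.

Using (10) and $\|\Theta'a\|\le\|\Theta_{\ge R}a\|$, we conclude that

$$\|\Pi_{\ge R}\Theta a\|^2\le\big(2e^{9R-(R-m)\xi/2}+4e^{-2R\xi}\big)\|\Theta_{\ge R}a\|^2\le e^{10R-(R-m)\xi/2}\|\Theta_{\ge R}a\|^2.$$

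**Removing the mean.** Now let $a$ be $N$-sparse, and let $\pi$ be a uniform permutation of the coordinates. The last inequality applies to $a-a\circ\pi$, since $2N<2^{m+1}$. Permutations commute with all our kernels and projections, and $\mathbb E_\pi\|f-f\circ\pi\|^2=2\operatorname{Var}f$ for every $f$. Averaging over $\pi$ proves the lemma. □

### B.4 Proof of Lemma 4

Let $w_r=\mathbb E\|\Pi_rf_0\|^2=d_r\mu_r(\Sigma)$. We may assume that $j\le s/32$ and that $n/j$ is large.

**The tail of the initialization.** We claim that

$$\sum_{r\ge j}rw_r\le Cj\,w_{\ge j}.\tag{13}$$

Write $w_r=\sum_p\kappa_p\pi_p(r)$, where $\pi_p(r)=d_r\mu_r(K_p)$. Each $\pi_p$ is a probability vector, because $K_p$ has unit diagonal. Taking the trace of $(I-P)K_p$ and using $1-\lambda_r\ge r/s$ gives

$$\sum_rr\pi_p(r)\le s\big(1-(1-1/M)^p\big)\le sp/M.\tag{14}$$

Put $p_1=j+32Mj/s$. For $p\le p_1$, Lemma 2(i) and (6) give $\pi_p(r+1)\le\frac{Cj}{r+1}\pi_p(r)$. Thus $\pi_p$ at least halves at each step beyond level $2Cj$, and

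$$\sum_{r\ge j}r\pi_p(r)\le C'j\sum_{r\ge j}\pi_p(r).$$

For $p>p_1$ and $r<j$, the corresponding lower bounds give $\pi_p(r+1)\ge\frac s{8j}(1-e^{-32j/s})\pi_p(r)\ge2\pi_p(r)$. Hence

$$\sum_{r\ge j}\pi_p(r)\ge\tfrac12\qquad\text{whenever } j\le s/32\text{ and }p>j+32Mj/s.\tag{15}$$

By (14), regularity and Lemma 1, these $p$ contribute at most $C(sp_1/M)\sum_{p>p_1}\kappa_p$ to the left side of (13). By (15), this is at most $Cj\,w_{\ge j}$. This proves (13).

**Training cannot remove this tail.** Anonymous (2026) bounds the variance from below using a component of $f_0$ that training leaves unchanged. We apply this idea to all training sets and all levels $r\ge j$ at once.

For $j\le r\le s$, we have $d_r\ge(n/j)^j/n\ge n^3N^2$. Fix $T$ of size $N$. The functions $\Pi_r\Theta a$ with $a$ supported on $T$ form a space of dimension at most $N$. The squared distance from $\Pi_rf_0$ to this space has the law of $(w_r/d_r)\chi_d^2$, where $d\ge d_r-N\ge d_r/2$. By (5), it is at least $w_r/4$ except with probability $e^{-d_r/32}$.

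Take a union bound over $r$ and $T$. Outside an event of probability at most $s2^{nN}e^{-n^3N^2/32}\le1/n$,

$$\operatorname{Var}(f_0+\Theta a)\ge w_{\ge j}/4\quad\text{for every $N$-sparse }a.\tag{16}$$

**Combining the components.** Put $\theta_r=\mu_r(\Theta_{\ge R})/\mu_r(\Theta)\in[0,1]$, and define

$$U=\sum_{r\ge j}r\|\Pi_rf_0\|^2,\qquad Y=\sum_r\theta_r^2\|\Pi_rf_0\|^2.$$

For $f=f_0+\Theta a$, we have $\Pi_r\Theta_{\ge R}a=\theta_r\Pi_r(f-f_0)$, so $\operatorname{Var}(\Theta_{\ge R}a)\le2\operatorname{Var}f+2Y$. If (16) holds, every $a\in\mathcal A$ therefore satisfies

$$\Lambda(f)\le R+\frac{2U+2s\|\Pi_{\ge R}\Theta a\|^2}{\operatorname{Var}f}\le R+\frac{8U}{w_{\ge j}}+4s\Big(\frac jn\Big)^{4j}\Big(1+\frac{4Y}{w_{\ge j}}\Big).\tag{17}$$

The right side does not depend on $a$. By (13), $\mathbb EU\le Cj\,w_{\ge j}$. Using $\mu_r(\Sigma)\le\mu_r(\Theta)$, and then Lemma 2(iii) with both indices equal to $j$,

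$$\mathbb EY\le\sum_rd_r\mu_r(\Theta_{\ge R})=\vartheta_{\ge R}\le\vartheta_{\ge j}\le(n/j)^{3j}w_j.$$

Since $s\le(n/j)^j$, the right side of (17) has expectation at most $R+Cj$. The event on which (16) fails contributes at most one, because $\Lambda\le s$. □

### B.5 Proof of Theorem 1

**Upper bounds.** Fix $\delta\in(0,1)$, and put

$$m=\lfloor\log_2N\rfloor+1,\qquad j=\lceil\delta m\rceil+10,\qquad R=m+10j.$$

Suppose that $s/\log N$ exceeds a sufficiently large constant depending on $\delta$. Then $R/s$ and $j/n$ are as small as we need. Since $(n/u)^u$ increases for $u\le n/e$, we have $(n/j)^{j/2}\ge(n/10)^5\ge n^4$. Also, $(n/j)^{j/2}\ge(n/j)^{\delta m/2}\ge4^m\ge N^2$. Thus Lemma 4 applies.

As $R\le(10+1/\delta)j$, the factor in Lemma 3 satisfies

$$e^{10R}(R/n)^{5j}\le C_\delta^{\,j}(j/n)^{5j}\le(j/n)^{4j}.$$

Hence every $N$-sparse vector satisfies (4). Lemma 4 and (2) give

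$$\frac Dn\,\mathbb E\,\Gamma_N\le R+Cj\le(1+C\delta)\log_2N+C,$$

where $C$ does not depend on $\delta$. Choosing $\delta$ small gives the sharp upper bound. Taking $\delta=1/2$, and using $\Gamma_N\le2$ when $s/\log N$ is bounded, gives $\mathbb E\,\Gamma_N\le C\log N/s$ in all cases.

**Lower bounds.** Suppose that $a\ne0$ is supported on $T$ and orthogonal to all levels below $i\ge1$. Then $\Theta a\ne0$ is orthogonal to the same levels. The labels $\mathbf y=b(\Theta a)|_T$ give $f_\infty=b\Theta a+g$, where $g$ does not depend on $b$. Letting $b\to\infty$ shows that, for every $f_0$,

$$\Gamma(T)\ge1-\lambda_i=\frac{i(n-i+1)}D\ge\frac is.\tag{18}$$

Take $i=\min\{\lfloor\log_2N\rfloor,s\}$. Fix $x\in\mathcal X$ and $i$ disjoint exchanges at $x$. Let $T$ consist of the $2^i$ points obtained by performing a subset of these exchanges, and let $a=\pm1$ on $T$ according to the parity of that subset. Any $S$ with $|S|<i$ avoids one exchanged pair, so $\hat a(S)=0$. Thus (18) applies, and it gives both lower bounds. □

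### B.6 Proof of Theorem 2

**Lower bound.** If $r_N\ge2$, the levels below $r_N$ have total dimension $\binom n{r_N-1}<N$. Some nonzero $a$ supported on $T$ is orthogonal to them, and (18) applies. If $r_N=1$, apply (2) to any nonconstant $f_0+\Theta a$ with $a$ supported on $T$.

**Upper bound.** Since $\Gamma(T)\le2$, we may assume that $r_N/s$ is small. Put $j=12r_N$ and $R=10j$. Then $(n/j)^j\ge(en/r_N)^{6r_N}\ge n^4N^2$.

We use the second-moment estimate of Anonymous (2026, Equation (11)). The matrix $W=(|\mathcal X|/d_j)(\Pi_j)_{TT}$ has unit diagonal. Because $\Pi_j^2=\Pi_j$, each off-diagonal entry has second moment at most $1/d_j$. Hence $\|W-I\|_{\mathrm F}\le1/2$ except with probability $4N^2/d_j\le4/n^3$. On this event, every $a$ supported on $T$ satisfies

$$\|\Pi_j\bar a\|^2\ge\frac{d_j}2\sum_xa(x)^2\ge\|a\|_1^2.$$

Lemma 2(iii) then gives $\operatorname{Var}(\Theta_{\ge R}a)\ge e^{-CR}(R/n)^{4j}\vartheta_{\ge R}^2\|a\|_1^2$.

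In the other direction, $\|\Pi_r\bar a\|^2\le d_r\|a\|_1^2$ by the triangle inequality. Therefore

$$\|\Pi_{\ge R}\Theta a\|^2\le\|a\|_1^2\sum_{r\ge R}\frac{(d_r\mu_r(\Theta_{\ge R}))^2}{d_r}\le n(R/n)^R\vartheta_{\ge R}^2\|a\|_1^2.$$

The ratio of these bounds is at most $ne^{Cj}(j/n)^{6j}\le(j/n)^{4j}$. Thus (4) holds for all $a$ supported on $T$. Lemma 4 and (2) give

$$\mathbb E\,\Gamma(T)\le2(R+Cj)/s+8/n^3\le Cr_N/s.\qquad\square$$

### B.7 Proof of Theorem 3

Constants may now depend on $\alpha$ and $A$, and we may assume that $n$ is large. The lower bound in Appendix B.5 did not use regularity. For the upper bounds, we replace Lemma 2(iii) by

$$\mu_r(\Sigma_{\ge R})\ge e^{-CR^{16}}(sR/n^2)^r\qquad(r\le R,\ 1\le R\le s/2).\tag{19}$$

**Proof of (19).** Let $q=M/n$, take $z$ from Lemma 2(ii), and define

$$\tilde\sigma(x)=\mathbb E\,\sigma\big(\sqrt{qz}\,x+\sqrt{q(1-z)}\,Z\big).$$

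Its squared Hermite coefficients are $z^p\eta_p(q)$. It is real analytic and nonaffine, and $|\tilde\sigma(x)|\le C(1+|x|)$. By continuity in $q\in[\beta^2,1+\beta^2]$, its distance in $L^2[-1,1]$ from the affine functions is at least some $c_0>0$.

Let $Q$ be its Hermite truncation to degrees below $R$. The squared Gaussian $L^2$ error is $\epsilon^2=\sum_{p\ge R}z^p\eta_p(q)$. Put $H=C_1R^8$, and suppose that $\epsilon\le e^{-H^2/4}$. Then $\|Q-\tilde\sigma\|_{L^2[-H,H]}\le C$, so $\|Q\|_{L^2[-H,H]}\le CH^{3/2}$.

The $L^2$ Markov inequality (Hille et al., 1937) states that $\|Q'\|_{L^2[-H,H]}\le CR^2H^{-1}\|Q\|_{L^2[-H,H]}$ for polynomials of degree at most $R$. Applying it twice gives $\|Q''\|_{L^2[-H,H]}\le CC_1^{-1/2}$. By Taylor's formula, $\tilde\sigma$ is then within $C(\epsilon+C_1^{-1/2})$ of an affine function in $L^2[-1,1]$. This is less than $c_0$ for a large constant $C_1$, a contradiction.

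Hence $\epsilon^2\ge e^{-CR^{16}}$, and (19) follows from Lemmas 1 and 2(ii).

**Uniform inputs.** Fix $j=\lceil15A\rceil+5$, so that $(n/j)^j\ge n^4N^2$. Since $\vartheta_{\ge R}\le C$, (19) implies Lemma 2(iii) for $R\le10j$. It also gives $w_j\ge c$, because $d_j\ge cn^j$ and $s\ge\alpha n$. By (14) and Lemma 1, $\sum_rrw_r\le C$, so (13) holds.

These were the only uses of regularity in Appendix B.4. Thus Lemma 4 holds for this $j$. The argument of Appendix B.6, with $R=10j$, now gives $\mathbb E\,\Gamma(T)\le C/n$.

**Arbitrary inputs.** Let $m=\lfloor\log_2N\rfloor+1$ and $R=m+10j=O(\log n)$. Repeat Appendix B.3 with $p_0=n^{1/5}$. Equations (8), (9) and (19) give

$$\|\Theta_{\ge R}a\|\ge e^{-C\log^{16}n}\|a\|_1,\qquad\|\Theta''a\|\le Ce^{-cn^{1/5}}\|a\|_1,$$

so (10) holds. The left side of (11) is at most $Cn^{-8/5}\le n^{-3/2}\le t$. The rest of that proof is unchanged, so the conclusion of Lemma 3 holds.

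Its factor is $e^{10R}(R/n)^{5j}\le Cn^{15A}(R/n)^{5j}\le(j/n)^{4j}$, because $j\ge15A+5$. Lemma 4 gives $(D/n)\,\mathbb E\,\Gamma_N\le R+Cj\le\log_2N+C$. □

### B.8 Proof of Proposition 1

**The activation.** Let $q=1/2+\beta^2$ and

$$\sigma(x)=\sum_{i\ge0}e^{-n_i^{1/4}}\sin\big(\sqrt{n_i/q}\,x\big),$$

where $n_0=1$ and $n_1<n_2<\cdots$ are even squares. All derivatives are bounded. The $p$th Hermite coefficient of $\sin(\sqrt uZ)$ is $(-1)^{(p-1)/2}(e^{-u}u^p/p!)^{1/2}$ for odd $p$, and zero for even $p$. As $L=2$, we have $\kappa_p=\eta_p(q)$ for $p\ge1$.

Take $n=n_i$, $j=\sqrt n$ and $\epsilon=e^{-n^{1/4}}$. Poisson tails decay faster than exponentially. Hence, if the sequence $(n_i)$ grows fast enough, all summands other than the $i$th together contribute $o(\epsilon)$ to the $\ell^2$ norm of the coefficients of degree at least $j$. It follows that $\kappa_{\ge j}\sim\kappa_{\ge n/2}\sim\epsilon^2/2$.

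Apply (15), which does not use regularity, at $j'=\lfloor cn\rfloor$ with $c$ small. It gives $w_{\ge j'}\ge(1/4-o(1))\epsilon^2$, whereas $w_{\ge j}\le\kappa_{\ge j}$. Since $\min_{r\ge j}d_r\to\infty$, Chebyshev's inequality shows that both $\|\Pi_{\ge j}f_0\|^2/w_{\ge j}$ and $\|\Pi_{\ge j'}f_0\|^2/w_{\ge j'}$ tend to one in probability.

**Cancelling the low levels.** The Hermite coefficients of the summands have matching signs, so $\kappa_p\ge e^{-3}/p!$ for odd $p$. Lemma 2(ii), with $p=j+1$, gives $\mu_r(\Theta)\ge n^{-C_2j}$ for $r<j$ and a constant $C_2$. Put

$$N=\lceil n^{(2C_2+1)j}\rceil,\qquad u=\sum_{r<j}\mu_r(\Theta)^{-1}\Pi_rf_0,\qquad a=-u\mathbf 1_T/N.$$

Given $f_0$, and with $T$ sampled independently, $\Theta a$ is a sample mean with expectation $-\sum_{r<j}\Pi_rf_0$. Its mean squared error is at most $C\|u\|^2/N$. Consequently,

$$\mathbb E\|f_0+\Theta a-\Pi_{\ge j}f_0\|^2\le Cn^{-j}=o(\epsilon^2).$$

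With probability tending to one, $f_0+\Theta a$ therefore has at least a third of its variance at levels $r\ge j'$. By (2), $\Gamma(T)\ge j'/(3s)\ge c$ on this event. □
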